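# IDENTIFYING PRIMITIVE NON-AFFINE FACTORS OF REVERSIBLE WORLDS IN TIME POLYNOMIAL IN THEIR NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A factorized world model is useful because its size grows only linearly in the number $K$ of state variables. However, identifiability theorems for such models start from the exact law of the observations, on a state space of size exponential in $K$. This paper shows that an agent choosing its own experiments can avoid this cost, with no regularity assumption on the observation map. We study deterministic worlds in which $K$ factors, each with at most $n$ values, evolve independently under a shared set $A$ of undoable actions. We assume that each factor is primitive and non-affine, and that for any two factors some action sequence moves the first but acts as the identity on the second. Then one trajectory of $K^2\,\mathrm{poly}(|A|)\exp(\mathrm{polylog}\,n)$ steps recovers $K$, the dynamics of every factor and the state, with high probability. The agent needs to observe only whether it is back at its starting state. For typical factors under two actions and their inverses, the dependence on $n$ is polynomial. The learned model yields macro-actions that move one factor alone, and plans of length linear in $K$. In contrast, merely counting the factors can take $2^{\Omega(K)}$ steps if the actions are uniformly random, if the transitions have constant noise, or if the factors are affine.

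## 1 INTRODUCTION

Consider a sealed lock with $K$ hidden wheels and two levers. Pushing a lever permutes the $n$ positions of every wheel, differently for each wheel, and pulling it undoes the push. A lamp lights when all wheels are in their starting positions. The lock can have $n^K$ states, but $2K$ small tables describe it. How long must one play with it to learn these tables, or to turn one wheel without disturbing the others?

These are the two basic questions about factorized world models: whether the factors can be identified, and whether identifying them helps control. Earlier work identifies blocks of variables (Liu et al., 2023), or variables that actions affect one at a time (Rodríguez-Sánchez et al., 2025). Transition-Independent Factorization (TIF; Anonymous, 2027) lets one action affect many factors, as the levers do. It identifies continuous stochastic factors when $K$ actions have a full-rank response matrix.

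However, these theorems compare models that agree on the whole observation space. They do not say whether the factors can be found before the agent has seen exponentially many states, which is the regime where factorization should pay off. The TIF paper also reports that recovery depends on how the data cover the actions, and it leaves open how action-response diversity benefits policy learning.

We answer both questions for finite, deterministic, reversible worlds whose factors are primitive, non-affine and pairwise diverse. Our key idea is to make the agent construct its own single-factor interventions. Doing $u$, doing $v$, undoing $u$ and undoing $v$ has no effect on any factor that ignores $u$ or $v$. Nesting such experiments produces a short action sequence that affects exactly one unknown factor, and the lamp suffices to guide the construction.

**Contributions.** For worlds of this kind:

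- We give an algorithm that identifies all factors exactly, with high probability, from one observed bit per step. Its number of steps is $K^2$ times a quantity that depends only on the confidence level, the number of actions and pairs of factors (Theorem 3.1).
- We show that pairwise diversity turns shared control into independent control, with plans of length linear in $K$ (Theorem 5.2).
- We prove exponential lower bounds when active exploration, determinism or non-affinity is dropped (Theorem 5.1).

To our knowledge, this is the first identification guarantee for an exponentially large factored world that is polynomial in $K$ and allows an arbitrary injective observation map.

## 2 PROBLEM FORMULATION

### 2.1 Reversible Transition-Independent Factored MDPs

The state space is $S=S_1\times\dots\times S_K$, with $2\le|S_i|\le n$. The finite action set $A$ has a known involution $a\mapsto a^{-1}$. Each action permutes each factor:

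$$s\cdot a=\big(s_1\cdot\pi_1(a),\dots,s_K\cdot\pi_K(a)\big),\qquad \pi_i(a^{-1})=\pi_i(a)^{-1}. \tag{2.1}$$

A *word* $w$ is a finite action sequence, and $\pi_i(w)$ is the permutation it induces on $S_i$, acting on the right. We call $w$ *active on $i$* if $\pi_i(w)\ne1$. The permutations $\pi_i(w)$ form a group $G_i$, and the pairs $(\pi_i(w),\pi_j(w))$ form a group $G_{ij}$. We write $[u,v]=u^{-1}v^{-1}uv$.

### 2.2 Identification from Interaction

The agent starts at an unknown state $s^\circ$ and observes $o_t=f(s_t)$, where $f$ is an unknown injective map. There are no resets, and every executed action counts as one step.

The agent *identifies the factors* if it outputs $K$, all tables $\pi_i(a)$ and the state $s^\circ$, up to reordering the factors and relabeling each $S_i$. It then knows every factor value along any trajectory that it executes.

## 3 IDENTIFIABILITY THEORY

The intuition is that differences between *pairs* of factors can be combined to single out one factor among all $K$. The cost should therefore depend on small groups only. We measure it by two integers.

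- **Pair diameter $\Delta$.** Every element of every $G_{ij}$, including the case $i=j$, is induced by a word of length at most $\Delta$.
- **Return parameter $\rho$.** Let $N_i$ be the product of the minimal normal subgroups of $G_i$. For every $i$ there is an odd $m\le\rho$ such that at least $|G_i|/\rho$ elements $g\in N_i$ satisfy $g^m=1$.

Throughout, $P$ denotes a sufficiently large fixed polynomial in $n,|A|,\Delta,\rho$ and $\log(1/\delta)$. It does not involve $K$.

**Theorem 3.1 (Efficient Identification of Transition-Independent Factors).** *Suppose that the world has the dynamics (2.1), and that the following conditions hold:*

1. ***Primitivity.*** *Each $G_i$ is transitive on $S_i$ and preserves no partition other than the two trivial ones.*
2. ***Non-affinity.*** *No $G_i$ has a normal subgroup that acts regularly on $S_i$.*
3. ***Pairwise action-response diversity.*** *For every ordered pair $i\ne j$, some word is active on $i$ and not on $j$.*

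*There is an algorithm that is given $n,\Delta,\rho$ and $\delta$, but not $K$, and that reads only the bits $\mathbf 1\{o_t=o_0\}$. With probability at least $1-\delta$, it identifies the factors within $K^2P$ steps and $\mathrm{poly}(K,P)$ computation.*

The proof is in Appendix A. Condition 1 says that a factor contains no coarser variable with dynamics of its own. If Condition 2 fails, then $S_i$ is itself a group, on which every action is an affine map $x\mapsto\alpha(x)b$ with $\alpha$ an automorphism. Condition 3 needs neither a margin nor $K$ different actions.

The two parameters can be eliminated. For two actions and their inverses, call a factor on $n\ge7$ values *typical* if $G_i$ contains the alternating group and has diameter at most $n^3$. All but a vanishing fraction of pairs of permutations are typical (Dixon, 1969; Helfgott et al., 2015).

**Corollary 3.2.**

*(a) Under Conditions 1–3, identification takes $K^2\,\mathrm{poly}(|A|,\log\frac1\delta)\exp\big((\log n)^{O(1)}\big)$ steps, given only $n$ and $\delta$.*

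*(b) Every world of pairwise non-isomorphic typical factors on $n$ values satisfies Conditions 1–3 and is identified in $K^2\,\mathrm{poly}(n,\log\frac1\delta)$ steps.*

The proof is in Appendix C. In part (b), $K$ can be as large as $(1-o(1))\,n!$.

The recovered factors are also canonical. Call a function $\varphi$ on $S$ *autonomous* if $\varphi(s)$ and $a$ determine $\varphi(s\cdot a)$.

**Proposition 3.3.** *Under Conditions 1–3, every autonomous function is an injective function of a subtuple $(s_i)_{i\in I}$.*

The proof is in Appendix B. Thus any other decomposition into deterministic transition-independent variables can only group the true factors.

## 4 LEARNING WORLD MODELS BY COMMUTATOR EXPERIMENTS

### 4.1 Algorithm Components

Set

$$\Lambda=\lceil n\log_2n\rceil,\qquad \kappa=2\Lambda(|A|+2)+\lceil\ln(4/\delta)\rceil,\qquad L=6|A|\Delta^2\Lambda. \tag{4.1}$$

A *random word* is built in $L$ independent stages. Each stage appends a uniform action with probability $1/2$, and otherwise appends nothing. The algorithm first draws two lists.

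- $R$ consists of $2\Lambda^2\kappa$ random words. We write $g^R$ for the list of words $r^{-1}gr$ with $r\in R$.
- $H$ consists of all single actions and of the powers $w,w^2,\dots,w^\rho$ of $2n^2\rho\kappa$ random words $w$. We write $T=|H|$.

The factors are learned one per round and numbered in that order. After $k$ rounds, the agent has the tables and initial values of factors $1,\dots,k$. It also has words $g_1,\dots,g_k$, where $g_l$ is active on $l$ and on no factor outside $\{1,\dots,l\}$. Let $U$ be the set of remaining factors, and let $\operatorname{supp}(w)$ be the set of $i\in U$ on which $w$ is active.

**Masking known factors.** The routine $\mathrm{Home}(w)$ executes $w$ from $s^\circ$. Then, for $l=k,\dots,1$, it executes a product of fewer than $n$ words from $g_l^R$ that returns factor $l$ to its initial value. It reports whether the observation equals $o_0$, and then undoes all its actions.

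**Testing for a common factor.** The routine $\mathrm{Meet}(u_1,\dots,u_t)$ tests whether the supports of the given words have a common element. One trial forms

$$y_1=u_1,\qquad y_l=[y_{l-1},z_l]\quad(2\le l\le t), \tag{4.2}$$

where $z_l$ is the product, in list order, of a uniformly random sublist of $u_l^R$. The trial succeeds if $\mathrm{Home}(y)$ is false for some $y\in y_t^R$. The routine runs $2T\kappa'$ independent trials, where $\kappa'=\kappa+\lceil\ln(T(1+|R|))\rceil$. It returns true if any trial succeeds.

### 4.2 World Model Estimation

Each round keeps a stack of words, each with an integer *level*. To *merge*, remove the top two words $u,v$ and find $r\in R$ such that $\mathrm{Meet}$ is true on the remaining stack together with $[u,r^{-1}vr]$. Then push this commutator, with level one more than the larger level of $u$ and $v$.

A round proceeds as follows.

1. Start with an empty stack and scan $H$. If $\mathrm{Meet}$ is true on the stack together with the current word $h$, push $h$ with level $0$. Then merge as long as the top two levels are equal.
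2. If the stack is empty after the scan, stop and output the learned factors. Otherwise merge until one word $g$ remains.
3. The word $g$ is active on exactly one factor of $U$. Read that factor's tables from the action of $g^R$, as in Step 4 of Appendix A, and set $g_{k+1}=g$.

Two features keep the words short. The levels balance the tree of commutators. The words $g_l$ from earlier rounds are used only inside $\mathrm{Home}$ and never become part of a later word, so lengths do not compound.

## 5 KEY CONDITIONS AND BENEFITS

This section asks which features of the setting make identification efficient, and what identification provides for policy learning.

### 5.1 Key Conditions for Efficient Identification

**Theorem 5.1 (Exponential Lower Bounds).** *In each setting below, consider an agent that sees the full observations and has unlimited computation. Suppose that it outputs the number of factors with probability at least $2/3$, for every world with $K$ or $2K$ factors, every initial state and every injective $f$. Then it needs $2^{\Omega(K)}$ steps.*

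*(a) **Random exploration.** The worlds are those of Corollary 3.2(b) with $n=40K^2$, and the actions are independent and uniform.*

*(b) **Noise.** The worlds are the same and the policy is arbitrary. After every action, each factor is independently resampled uniformly with a fixed probability $\eta>0$.*

*(c) **Affine factors.** The worlds have $n=2$ and $|A|=4K$, satisfy Conditions 1 and 3, and have $\Delta\le2$. The policy is arbitrary.*

The proof is in Appendix D. Part (a) and Corollary 3.2(b) separate designed experiments from random exploration exponentially, on the same worlds. Part (b) shows that efficient identification under constant noise requires some restriction on $f$.

### 5.2 Benefits for Policy Learning

**Theorem 5.2 (Independent Control and Decoding).** *Under the hypotheses of Theorem 3.1, with probability at least $1-\delta$, the agent can do the following after identification, using $\mathrm{poly}(K,P)$ computation.*

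*(a) For any $i$ and $x,y\in S_i$, find a word of length at most $P$ that takes factor $i$ from $x$ to $y$ and is inactive on every other factor. Hence it can move between any two states in $KP$ steps.*

*(b) If placed in an unknown state, determine all factor values and return to that state within $KP$ steps, by testing observations for equality.*

The proof is in Appendix B. Thus factors that share all their actions are independently controllable at the level of macro-actions. This has two direct consequences.

**Regret.** Suppose that the agent observes a reward $\sum_ir_i(s_i)\in[0,1]$ without noise, and that some action does nothing. After identification it varies one factor at a time, finds the maximizer of each $r_i$, moves there and stays. With probability at least $1-\delta$, its total regret is $O(K^2nP)$ at every horizon.

**Stochastic and coupled actions.** Suppose that besides the known set $A$ there are further actions with arbitrary transition kernels on $S$. These may be irreversible and may couple the factors. The agent can move to any latent state, apply such an action and decode the outcome, in $O(KP)$ steps. It therefore has a generative model of the whole MDP in the true factor coordinates.

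## 6 RELATED WORK

**Identifiability of World Models.** Temporal nonlinear ICA (Hyvärinen & Morioka, 2017; Hälvä et al., 2021), mechanism sparsity (Lachapelle et al., 2022) and the RL results cited in Section 1 work with population distributions. Klindt et al. (2026) bound the recovery error in Gaussian worlds in terms of a population loss. Finite-sample results for rich-observation RL (Misra et al., 2021; Amortila et al., 2024) depend on the log-size of a decoder class, which is exponential in $K$ when every injective observation map is allowed.

**Learning Automata.** The algorithm of Angluin (1987) is polynomial in the number of states, here up to $n^K$. Rivest & Schapire (1994) learn permutation environments in time polynomial in the number of inequivalent tests. With a single start-state bit, that number equals the number of states. Moerman (2018) learns product automata whose components have separately visible outputs.

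**Commutator Methods.** Our group-theoretic tools have clear precedents. Babai & Seress (1992) and Dona (2019) use commutator trees to isolate one of $K$ known simple groups. Dona obtains a diameter bound that is cubic in $K$ and, unlike our plan length, independent of the number of generators. Kozma & Thom (2016) combine powers of random words in commutator trees to build laws for symmetric groups, and our list $H$ follows their construction. Babai & Beals (1999) descend into normal subgroups of black-box groups by commutators, and random subproducts come from Babai et al. (1995).

Black-box algorithms multiply group elements at unit cost, so their outputs can be exponentially long as words. Our agent must execute every letter. The stack procedure and the masking of known factors keep all words short while finding every unknown factor.

## 7 CONCLUSION

In finite reversible worlds with primitive non-affine factors, a qualitative diversity condition on pairs of factors gives exact identification and independent control. The cost is polynomial in the number of factors, and identification needs only one observed bit. On some of these worlds, random exploration needs exponentially many steps.

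**Limitations.** The results complement the continuous stochastic theorem of Anonymous (2027) and do not contain it. They need a deterministic reversible set of actions, so they do not cover grids in which every move can be blocked by a wall. The worst-case dependence on $n$ is quasi-polynomial. The polynomial $P$ has high degree, and we report no experiments.

## A IDENTIFICATION OF THE FACTORS

We begin with a standard fact.

**Lemma A.1.** *Under Conditions 1 and 2, every nontrivial normal subgroup $M$ of $G_i$ is transitive, and only the identity permutation of $S_i$ commutes with all of $M$. Moreover, $N_i$ is the unique minimal normal subgroup of $G_i$, and it has even order.*

*Proof.* The orbits of $M$ form an invariant partition, so $M$ is transitive. The centralizer $C$ of $M$ in $\mathrm{Sym}(S_i)$ is normalized by $G_i$, so its orbits also form an invariant partition.

If $C\ne1$, then $C$ is transitive. An element of $M$ that fixes one point then fixes all points. So $M$ is regular, contrary to Condition 2. Hence $C=1$.

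Distinct minimal normal subgroups commute, so there is only one, and it is non-abelian. A solvable minimal normal subgroup is abelian, and groups of odd order are solvable (Feit & Thompson, 1963). Hence $|N_i|$ is even. ∎

**Proof of Theorem 3.1.** There are five steps.

- **Step 1:** The random lists have two deterministic properties.
- **Step 2:** The routines $\mathrm{Home}$ and $\mathrm{Meet}$ are correct.
- **Step 3:** The stack isolates one new factor with a short word.
- **Step 4:** That word determines the factor's tables.
- **Step 5:** We add up the errors and the costs.

### Step 1: Properties of the random lists

We have $|G_i|\le2^\Lambda$. By Condition 3, no two factors have the same tables, so $K\le n(n!)^{|A|}\le2^{\Lambda(|A|+1)}$. Therefore

$$K^24^\Lambda e^{-\kappa}\le\delta/4. \tag{A.1}$$

We use a bound of Diaconis & Saloff-Coste (1993, Section 3, Corollary 1). If a symmetric random walk on a finite group gives probability at least $\theta$ to each member of a symmetric generating set of diameter at most $\Delta$, then its spectral gap is at least $\theta/\Delta^2$.

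Our walk is lazy and has $\theta=1/(2|A|)$. After $L$ stages, the probability of each element of $G_{ij}$ is thus within $e^{-3\Lambda}\le1/(2|G_{ij}|)$ of uniform. Consequently,

$$\Pr\big[\text{a random word induces an element of }E\big]\ge\frac{|E|}{2|G_{ij}|}\qquad\text{for all }E\subseteq G_{ij}. \tag{A.2}$$

The case $i=j$ gives the same bound for $G_i$.

We claim that both of the following hold with probability at least $1-\delta/2$.

**(R)** For every $i$ and every word $g$ active on $i$, the words $g^R$ generate on $S_i$ a nontrivial normal subgroup of $G_i$.

**(H)** For every ordered pair $i\ne j$, some $h\in H$ is active on $i$ and not on $j$.

*Proof of (R).* Fix $1\ne g\in G_i$, and let $M$ be its normal closure. Each strict enlargement of a subgroup at least doubles its order. So $M$ is generated by some $d\le\Lambda$ conjugates $c_1,\dots,c_d$ of $g$.

Let $Q$ be a proper subgroup of $M$. For every $r\in G_i$, the elements $r^{-1}c_lr$ also generate $M$, so one of them lies outside $Q$. For uniform $r$, each of them is distributed as $r^{-1}gr$. Hence $\Pr[r^{-1}gr\notin Q]\ge1/\Lambda$. By (A.2), this probability is at least $1/(2\Lambda)$ for a random word $r$.

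Split $R$ into $\Lambda$ batches of $2\Lambda\kappa$ words. If the subgroup generated so far is not $M$, the next batch enlarges it except with probability $e^{-\kappa}$. At most $\Lambda$ enlargements are needed. A union bound over $i$, $g$ and the batches bounds the failure probability by $K2^\Lambda\Lambda e^{-\kappa}\le\delta/4$.

*Proof of (H).* Let $Q$ be the image in $G_i$ of the words inactive on $j$. It is normal, and it is nontrivial by Condition 3. Likewise, the image in $G_j$ of the words inactive on $i$ is a nontrivial normal subgroup, so it contains $N_j$. Thus

$$G_{ij}\supseteq Q\times N_j,\qquad |G_{ij}|=|Q|\,|G_j|. \tag{A.3}$$

Since $Q\supseteq N_i$, it contains an involution, which swaps two points $x\ne y$. The elements of $Q$ that swap $x$ and $y$ form a coset of the subgroup fixing both points. They therefore make up at least a fraction $1/n^2$ of $Q$.

Let $m\le\rho$ be the odd integer for factor $j$ in the definition of $\rho$. By (A.3), at least a fraction $1/(n^2\rho)$ of the pairs $(\sigma,\tau)\in G_{ij}$ have $\sigma$ swapping $x,y$ and $\tau^m=1$. If $w$ induces such a pair, then $w^m$ is inactive on $j$. It is active on $i$, because $m$ is odd.

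By (A.2), all $2n^2\rho\kappa$ draws miss these pairs with probability at most $e^{-\kappa}$. A union bound over $(i,j)$ gives at most $\delta/4$.

From now on assume (R) and (H). Property (R) and Lemma A.1 give the fact that we use repeatedly:

**(∗)** If $g$ is active on $i$, then $g^R$ generates on $S_i$ a transitive group with trivial centralizer in $\mathrm{Sym}(S_i)$.

### Step 2: The two tests

Put $\ell=12T^2\rho L$. Assume inductively that the tables and words from the first $k$ rounds are as described in Section 4.1, and that $|g_l|\le\ell$ for all $l\le k$.

By (∗), any value of factor $l$ can be moved to any other by fewer than $n$ words from $g_l^R$. The agent finds these words from the known tables. They affect neither $U$ nor the factors $l+1,\dots,k$, which $\mathrm{Home}$ has already restored. Hence

$$\mathrm{Home}(w)\text{ is true}\iff s_i^\circ\cdot\pi_i(w)=s_i^\circ\ \text{ for all }i\in U. \tag{A.4}$$

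One call takes at most $2|w|+2kn(\ell+2L)$ steps.

Now consider $\mathrm{Meet}(u_1,\dots,u_t)$ with $t\le\log_2T+2$ and all $|u_l|\le\ell$. The word $y_t$ in (4.2) is inactive on every factor on which some $u_l$ is inactive. So if the supports have no common element, no trial succeeds.

Suppose instead that $i$ lies in all the supports. We need the random subproduct lemma (Babai et al., 1995): if a subgroup $Q$ does not contain every member of a list, then the product of a random sublist lies outside $Q$ with probability at least $1/2$.

To see this, let $c$ be the last member outside $Q$, and fix all other choices. The two possible products are $\alpha\beta$ and $\alpha c\beta$, with $\beta\in Q$. They cannot both lie in $Q$.

Apply the lemma with $Q$ the centralizer of $\pi_i(y_{l-1})$. If $y_{l-1}$ is active on $i$, then by (∗) this subgroup does not contain all of $\pi_i(u_l^R)$. Hence $y_l$ is active on $i$ with conditional probability at least $1/2$.

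It follows that $y_t$ is active on $i$ with probability at least $2^{1-t}\ge1/(2T)$. In that case, by (∗), some word of $y_t^R$ moves $s_i^\circ$, and the trial succeeds by (A.4). So $\mathrm{Meet}$ errs with probability at most $e^{-\kappa'}$.

Finally, put $Z=|R|(\ell+2L)$. Then $|y_l|\le2|y_{l-1}|+2Z$, so

$$|y_t|\le2^{t+1}Z\le8TZ. \tag{A.5}$$

### Step 3: Isolation of one factor

Assume that all calls to $\mathrm{Meet}$ answer correctly. If $U$ is empty, nothing is pushed and the algorithm stops. Otherwise some single action is active on a factor of $U$, so at least one word is pushed.

Let $V$ be the intersection of the supports of the words on the stack, with $V=U$ for the empty stack. A push replaces $V$ by a nonempty subset.

A merge is always possible. Indeed, take $i\in V$. By (∗), some word of $v^R$ does not commute with $u$ on $S_i$, and the corresponding commutator keeps $i$ in the intersection. Moreover,

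$$\operatorname{supp}[u,r^{-1}vr]\subseteq\operatorname{supp}(u)\cap\operatorname{supp}(v).$$

So a merge also replaces $V$ by a nonempty subset.

At the end $V=\operatorname{supp}(g)$. Suppose that it contains two factors $i\ne j$. Then both lay in $V$ at all times. By (H), some $h\in H$ is active on $i$ and not on $j$. When $h$ was scanned it was pushed, because of $i$, and this removed $j$ from $V$. This is a contradiction, so $|\operatorname{supp}(g)|=1$.

It remains to bound the sizes. During the scan, a word of level $d$ is built from $2^d$ pushed words, so $d\le\log_2T$. Before each push, the levels strictly decrease from the bottom of the stack to the top. Hence $\mathrm{Meet}$ receives at most $\log_2T+2$ words. The final merges produce levels at most one above the bottom level, and so at most $\log_2T+1$.

Let $\ell_d$ be the greatest length of a word of level at most $d$. Then $\ell_0\le\rho L$ and $\ell_{d+1}\le4\ell_d+4L$. This gives $\ell_d\le3\cdot4^d\rho L$. Every stack word, including $g$, therefore has length at most $\ell$, as Step 2 requires.

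### Step 4: Reading the transition tables

Let $\operatorname{supp}(g)=\{i\}$, and let $W$ be the set of words inactive on $U\setminus\{i\}$. It contains $g$, and it is closed under products, inverses and conjugation by arbitrary words. For $u,v\in W$, equation (A.4) shows that $\mathrm{Home}(uv^{-1})$ is true exactly when $u$ and $v$ take $s_i^\circ$ to the same point.

Run breadth-first search from the empty word, with moves in $g^R$ and this equality test. By (∗), the search finds one word $u_x\in W$ for each $x\in S_i$, and each is a product of fewer than $n$ moves. These words label $S_i$, and the empty word labels $s_i^\circ$.

For any $c\in W$, the calls $\mathrm{Home}(u_xcu_y^{-1})$ then reveal the permutation $\pi_i(c)$. Compute in this way $\pi_i(c)$ and $\pi_i(a^{-1}ca)$ for all $c\in g^R$ and $a\in A$. The unknown permutation $\sigma=\pi_i(a)$ satisfies

$$\pi_i(c)\,\sigma=\sigma\,\pi_i(a^{-1}ca)\qquad\text{for all }c\in g^R. \tag{A.6}$$

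If $\sigma'$ is another permutation satisfying (A.6), then $\sigma'\sigma^{-1}$ commutes with every $\pi_i(c)$. So $\sigma'=\sigma$ by (∗).

To compute $\sigma$, try each of the at most $n$ images of one point. Extend each choice to $S_i$ by (A.6), using transitivity, and check the result. This gives the tables of factor $i$ and restores the inductive hypothesis.

### Step 5: Errors and costs

There are $K+1$ rounds, each with at most $T(1+|R|)$ calls to $\mathrm{Meet}$. The probability that one of these calls errs is at most $(K+1)e^{-\kappa}\le\delta/2$. With Step 1, the total failure probability is at most $\delta$.

The quantities $T,|R|,L,\kappa'$ and $\ell$ are polynomial in $n,|A|,\Delta,\rho$ and $\log(1/\delta)$. By (A.5) and Step 4, each round calls $\mathrm{Home}$ polynomially many times, on words of polynomial length. Masking multiplies the cost by at most $K$ times a polynomial. The total is at most $K^2P$ steps, and all computation is polynomial in $K$ and $P$. ∎

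## B CONTROL, DECODING AND UNIQUENESS

Assume that identification has succeeded and that (R) and (H) hold. This is the event of probability at least $1-\delta$ from Appendix A.

**Proof of Theorem 5.2(a).** Fix $i$. Using the learned tables, select the words of $H$ that are active on $i$. There is at least one, because $H$ contains all single actions.

Combine these words along a balanced binary tree. At a node with children $u,v$, choose $r\in R$ so that $[u,r^{-1}vr]$ is active on $i$. This is possible by (∗).

The word $e_i$ at the root is active on $i$. By (H), each $j\ne i$ has a leaf that is inactive on $j$, so $e_i$ is inactive on $j$. The length bound of Step 3 gives $|e_i|\le\ell$.

By (∗), a product of fewer than $n$ words from $e_i^R$ takes $x$ to $y$. Its length is at most $n(\ell+2L)$. ∎

**Proof of Theorem 5.2(b).** Let $s$ be the unknown state. The words in $e_i^R$ change only coordinate $i$. Explore the orbit of $s$ under these words by breadth-first search, comparing observations and undoing each excursion. The orbit has $|S_i|$ states, so this takes at most $P$ steps.

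The result is a copy of the action of $e_i^R$ on $S_i$, with $s_i$ marked. By (∗), exactly one bijection from this copy to the learned $S_i$ respects the action. It is found by trying each image of the marked point, and it reveals $s_i$. Repeat for every $i$. ∎

**Proof of Proposition 3.3.** Lists satisfying (R) and (H) exist, so the words $e_i$ exist. Write $s\sim t$ if $\varphi(s)=\varphi(t)$. Every word preserves this relation. Let $I$ be the set of $i$ such that $s\sim t$ implies $s_i=t_i$. It suffices to show that $\varphi$ does not depend on any coordinate $i\notin I$.

Fix $i\notin I$, and take $s\sim t$ with $s_i\ne t_i$. Let $M$ be the group generated on $S_i$ by $e_i^R$. Some element of $M$ fixes $s_i$ and moves $t_i$. Otherwise $s_i\cdot c\mapsto t_i\cdot c$, for $c\in M$, would define a nontrivial permutation commuting with $M$, contrary to (∗).

Realize this element by a word $e$ that is active only on $i$. Then $t\sim s=s\cdot e\sim t\cdot e$. So two equivalent states differ in coordinate $i$ alone.

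For $x,y\in S_i$, write $x\approx y$ if $(x,z)\sim(y,z)$, where $z$ denotes the other coordinates. This does not depend on $z$, because $z$ can be changed arbitrarily by words inactive on $i$. Hence $\approx$ is a $G_i$-invariant equivalence relation, and it is not equality. By Condition 1 it has a single class. ∎

## C BOUNDS ON THE PARAMETERS

**Proof of Corollary 3.2(a).** A transitive permutation group of degree $d$ has diameter at most $\exp((\log d)^{O(1)})$ with respect to every generating set (Helfgott & Seress, 2014; see also Helfgott, 2018). This applies to each $G_i$. For $i\ne j$, the group $G_{ij}$ contains $N_i\times N_j$ by (A.3), so it is transitive on $S_i\times S_j$. Thus we may take $\Delta=\exp((\log n)^{O(1)})$.

For $\rho$ we use Maróti (2002). A primitive group $G$ of degree at most $n$ either has order at most $\exp(O(\log^2n))$, or satisfies

$$\mathrm{Alt}(q)^d\le G\le\mathrm{Sym}(q)\wr\mathrm{Sym}(d),\qquad q\ge5,\quad q^d\le n.$$

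In the first case, take $m=1$ and $\rho=|G|$.

In the second case, $\mathrm{Alt}(q)^d$ is a product of minimal normal subgroups of $G$, so it equals $N_i$. Let $m$ be the largest odd integer that is at most $q$. There are $q!/m$ cycles of length $m$ in $\mathrm{Sym}(q)$, and they are all even. The $d$-tuples of such cycles make up a fraction of $G$ that is at least $1/(m^dd!)\ge1/(n\,d!)$. Since $d\le\log_2n$, we may again take $\rho=\exp(O(\log^2n))$. ∎

**Proof of Corollary 3.2(b).** For $n\ge7$, the groups $\mathrm{Alt}(n)$ and $\mathrm{Sym}(n)$ satisfy Conditions 1 and 2. The computation above with $d=1$ gives $\rho=n$.

Suppose that Condition 3 fails for $(i,j)$. Then $\pi_j(w)\mapsto\pi_i(w)$ is a surjective homomorphism from $G_j$ to $G_i$. Proper quotients of $G_j$ have order at most $2$, so it is an isomorphism. For $n\ge7$, such an isomorphism is induced by a bijection of the points. The two factors are then isomorphic, contrary to the hypothesis.

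To bound $\Delta$ we follow the argument in Dona (2019). Put $D=n^3$. By Schreier's lemma, the kernel of $G_{ij}\to G_j$ is generated by words of length at most $2D+1$. One of them induces $(u,1)$ with $u\ne1$. All conjugates of $(u^{\pm1},1)$ have length at most $4D+1$.

Some commutator of $u$ is a nontrivial even permutation, and it is a product of two such conjugates. Every element of $\mathrm{Alt}(n)$ is a product of at most $n$ conjugates of any given nontrivial element of $\mathrm{Alt}(n)$ (Dvir, 1985, Theorem 9.1). So every element of $\mathrm{Alt}(n)\times1$ has length $O(nD)$, and likewise for $1\times\mathrm{Alt}(n)$. Their product has index at most $4$ in $G_{ij}$. Hence $\Delta=O(n^4)$. ∎

## D EXPONENTIAL LOWER BOUNDS

**Proof of Theorem 5.1.** For $K'\in\{K,2K\}$, draw $K'$ factors independently as specified below, and draw $s^\circ$ uniformly. Let $f$ be a uniformly random injection into one sufficiently large finite set of labels. Suppose that the agent sees at most $\tau$ observations.

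In each setting we assign a *formal state* to every action history, so that equal formal states imply equal true states. In the *ideal experiment*, each new formal state receives a uniformly random unused label. This experiment does not depend on the world or on $K'$.

Sample $f$ only as it is needed. The real and ideal experiments can then be coupled to agree until a *collision*, meaning two distinct formal states with the same true state. The ideal actions are independent of the world. If each pair of times collides along these actions with probability at most $\varepsilon$, the two experiments differ in total variation by at most $\tau^2\varepsilon$.

In each setting, the random world is admissible with probability $1-o(1)$. In the ideal experiment, a successful agent must therefore output each of $K$ and $2K$ with probability at least $2/3-o(1)-\tau^2\varepsilon$. This forces $\tau^2\varepsilon\ge1/6-o(1)$. It remains to show that $\varepsilon=2^{-\Omega(K)}$.

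**(a)** Draw each factor uniformly among the typical ones. For large $K$, at least half of all pairs of permutations are typical. Two given factors are then isomorphic with probability at most $2/n!$, so the world is admissible with probability $1-o(1)$. The formal state is the freely reduced action history.

Consider a nonempty reduced word of length at most $2K$, evaluated on two uniform permutations. Expose the path of a given point one step at a time, as in Broder & Shamir (1987). Until the path repeats a point, each step is uniform over at least $n-2K$ points. So the word fixes the given point with probability at most $(2K)^2/(n-2K)\le1/8$.

Conditioning on typicality at most doubles this probability. The word therefore fixes a given joint state with probability at most $4^{-K}$.

At every time, the state is uniform and independent of the world and the actions. Hence two times at distance $d\le2K$ collide with probability at most $4^{-K}$.

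For $d>2K$, let $M$ be the transition matrix of the random policy. It is symmetric, with eigenvalues in $[-1,1]$. The probability that the two states agree is

$$\mathbb E\,\frac{\operatorname{tr}M^d}{|S|}\le\mathbb E\,\frac{\operatorname{tr}M^{2K}}{|S|}\le(3/4)^K+4^{-K}.$$

Here $(3/4)^K$ bounds the probability that $2K$ uniform letters reduce to the empty word. This holds because simple random walk on the 4-regular tree has spectral radius $\sqrt3/2$ (Kesten, 1959).

**(b)** Use the same worlds, and let the formal state be the time. Given the past, each factor independently takes any specified value with probability at most $1-\eta/2$. So $\varepsilon\le e^{-\eta K/2}$.

**(c)** This is the classical lower bound argument of Simon (1997). Let every action be its own inverse. Draw $v_1,\dots,v_{K'}$ uniformly from $\mathbb F_2^{4K}$, and let action $a$ flip factor $i$ exactly when $v_i(a)=1$.

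With probability $1-o(1)$, these vectors are distinct and nonzero. Then Conditions 1 and 3 hold, and $\Delta\le2$. The formal state is the vector of action counts modulo $2$. Two distinct formal states collide with probability $2^{-K'}\le2^{-K}$. ∎
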